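# When Finitely Many Points Beat the Continuum: A Phase Transition in Entropic Discretizations

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous distribution $\mu$ on $\mathbb R^d$ can be discretized by minimizing the $k$-th power transport cost of an entropy-regularized plan over weighted point sets. We ask whether such a discretization can be closer to $\mu$ than $\mu$ is to itself, at leading order in the regularizer $\zeta$. The answer changes at the quadratic cost. For every $k>2$, a set of $O(\zeta^{-d/k})$ points beats $\mu$ by a constant factor. For $k$ in an interval $[k_d,2]$ with $k_d<2$, and for $k=1$, no number of points does. The optimal gain is independent of $\mu$ and has order $(k-2)^2/\log^{d+1}\frac1{k-2}$ as $k\downarrow2$. We bound its leading constant in terms of the kissing problem and determine it exactly on the line and in the plane, where the hexagonal lattice attains it.

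## 1. Introduction

Optimal transport between continuous distributions is usually computed after both marginals have been replaced by finitely many points. The work grows with the number of points, so it pays to choose them well.

Wang, Wang and Shafto (2021) proposed a method for this choice, called EDOT. It minimizes $W^k_{k,\zeta}(\mu,\mu_m)$ over $m$-point measures $\mu_m$. This objective is the cost $|x-y|^k$ integrated against the entropic plan, with the entropy term left out. It is also known as the sharp Sinkhorn loss (Cuturi, 2013; Luise et al., 2018). They formulate the method for all $k\ge1$ and use $k=2$ in experiments for computational convenience.

Without regularization, this is optimal quantization (Graf and Luschgy, 2000), and the best value decreases to the value at $\mu$ itself as $m$ grows. With regularization, the value at $\mu$ is about $d\zeta/k$. One might expect this to be the floor for discretizations, up to lower-order bias. We show that whether it is depends on $k$.

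Existing small-$\zeta$ expansions keep both marginals fixed (Conforti and Tamanini, 2021; Altschuler et al., 2021; Eckstein and Nutz, 2022; Malamut and Sylvestre, 2023; Cardoso-Perelló et al., 2026). They do not cover a marginal that oscillates on the scale $\zeta^{1/k}$. Optimization over one marginal is well studied when the entropy term is kept (Rose, 1994; Rigollet and Weed, 2018; Lakshmanan and Pichler, 2023), but the effect found here is then absent.

The closest idea comes from soft matter. Particles with pair potential $e^{-|x|^k}$ are predicted and observed in simulations to form cluster crystals for $k>2$, because the Fourier transform of the potential changes sign (Likos et al., 2001; Mladek et al., 2006). The same sign change drives our constructions. Our objective is not a pair energy, however, and the main work is to bound it below over all configurations.

In Sec. 2, we define the gain of discretization and state the results. In Sec. 3, the objective is written in dual coordinates. Sec. 4 constructs discretizations that beat the continuum. Sec. 5 gives the estimates behind the converse bounds and a comparison with the fully regularized objective.

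## 2. Optimal Discretizations

Let $k\ge1$. Let $\mu$ be a probability measure on $\mathbb R^d$ whose density $\rho$ is bounded, compactly supported and continuous almost everywhere. Uniform and truncated normal distributions on cubes are examples. For a compactly supported probability measure $\nu$, put

$$\gamma_\zeta(\mu,\nu)=\operatorname*{argmin}_{\pi\in\Pi(\mu,\nu)}\int|x-y|^k\,d\pi+\zeta\,\mathrm{KL}(\pi\|\mu\otimes\nu),\qquad W^k_{k,\zeta}(\mu,\nu)=\int|x-y|^k\,d\gamma_\zeta .$$

A *discretization* is a probability measure $\mu_m=\sum_{i=1}^mw_i\delta_{y_i}$ with $y_i\in\mathbb R^d$. Proofs not given in the text are in the appendices.

**Proposition 2.1.** *There is a constant $\Delta_d(k)\ge0$, independent of $\mu$, such that*

$$\lim_{\zeta\to0}\frac{W^k_{k,\zeta}(\mu,\mu)}{\zeta}=\frac dk,\qquad \lim_{\zeta\to0}\ \inf_{m,\,\mu_m}\frac{W^k_{k,\zeta}(\mu,\mu_m)}{\zeta}=\frac dk-\Delta_d(k).$$

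We call $\Delta_d(k)$ the *gain*.

**Theorem 2.2.** *Let $d\ge1$.*

*(i) If $k>2$, then $\Delta_d(k)>0$. Moreover, there is $\epsilon=\epsilon(d,k)>0$ such that, for all small $\zeta$, some discretization with $m=O(\zeta^{-d/k})$ points satisfies*

$$W^k_{k,\zeta}(\mu,\mu_m)\le(1-\epsilon)\,W^k_{k,\zeta}(\mu,\mu).$$

*(ii) There is $k_d<2$ such that $\Delta_d(k)=0$ for all $k\in[k_d,2]$. Also $\Delta_d(1)=0$.*

The order of $m$ in (i) is optimal, since any coupling of a bounded density with $m$ points costs at least a constant times $m^{-k/d}$. The theorem does not cover $1<k<k_d$.

Two geometric constants describe how the gain sets in. Let $\tau_d$ be the lattice kissing number, that is, the largest number of shortest nonzero vectors of a lattice in $\mathbb R^d$. Let $1/\bar\tau_d$ be the fraction of the sphere $S^{d-1}$ covered by a cap of angular radius $\pi/6$. Thus $\bar\tau_d$ is the area bound for the kissing problem.

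**Theorem 2.3.** *As $k\downarrow2$,*

$$\tau_d-o(1)\ \le\ \frac{16\,\log^{d+1}\frac1{k-2}}{\Gamma(1+\frac d2)^2\,(k-2)^2}\ \Delta_d(k)\ \le\ \bar\tau_d+o(1).$$

*Since $\tau_1=\bar\tau_1=2$ and $\tau_2=\bar\tau_2=6$,*

$$\Delta_1(k)\sim\frac{\pi}{32}\,\frac{(k-2)^2}{\log^2\frac1{k-2}},\qquad \Delta_2(k)\sim\frac38\,\frac{(k-2)^2}{\log^3\frac1{k-2}} .$$

*These asymptotics are attained by equally spaced points and by hexagonal lattices, respectively.*

For $d=3$ the two bounds are $12$ and $14.92\ldots$

## 3. The Objective Function in Dual Coordinates

Measure lengths in units of $\ell=(\zeta/k)^{1/k}$. Put $c(z)=|z|^k/k$, and let $K=e^{-c}/Z_k$ be the corresponding probability density. For a positive measure $g$, define

$$G=K*g,\qquad \phi=\log G,\qquad \langle f\rangle=\frac{(fK)*g}{G},\qquad V=\langle|z|^k\rangle-d .$$

A coupling is the entropic plan of its marginals exactly when it is a rescaling of the Gibbs kernel in each variable (Nutz, 2021). The plans $\gamma_\zeta(\mu,\mu_m)$ are therefore parametrized by the $m$-point measures $g$. The point $\ell x$ is sent to $\ell y$ with probability $K(x-y)g(\{y\})/G(x)$, and

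$$W^k_{k,\zeta}(\mu,\mu_m)=\frac\zeta k\Big(d+\int V(x/\ell)\,d\mu(x)\Big).\tag{1}$$

With $Q_L=[0,L]^d$, Appendix A shows that

$$-k\,\Delta_d(k)=\lim_{L\to\infty}L^{-d}\inf_g\int_{Q_L}V,\tag{2}$$

where $g$ ranges over finitely supported measures.

**A bilinear form.** Set $a=\langle z\rangle$ and $b=\langle\nabla c\rangle=-\nabla\phi$. For a Lipschitz vector field $f$, differentiation gives

$$\operatorname{div}\langle f\rangle=\langle\operatorname{div}f-f\cdot\nabla c\rangle+\langle f\rangle\cdot b.\tag{3}$$

Let $H$ be the radial function with $\nabla H=-zK$ that vanishes at infinity. Taking $f=z$ in (3), we get

$$V=a\cdot b-\operatorname{div}a,\qquad a\cdot b=\frac{\nabla(H*g)\cdot\nabla(K*g)}{G^2}.\tag{4}$$

For $k=2$, both $K$ and $H$ equal the standard normal density $N$, so $a\cdot b$ is a square. For other exponents it need not be nonnegative.

**Periodic configurations.** Let $g$ be periodic with finitely many atoms per cell, and let $\overline V$ be the mean of $V$ over a cell. Keep only the $O(\ell^{-d})$ atoms within distance $\ell^{-1/2}$ of $\ell^{-1}\operatorname{supp}\mu$. This changes $V$ by $o(1)$, uniformly on $\ell^{-1}\operatorname{supp}\mu$. By (1) and periodic averaging, we obtain discretizations with

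$$m=O(\zeta^{-d/k}),\qquad \zeta^{-1}W^k_{k,\zeta}(\mu,\mu_m)\to(d+\overline V)/k.\tag{5}$$

In particular, $k\Delta_d(k)\ge-\overline V$.

**The kernels near $k=2$.** Write $\hat f(\xi)=\int f(z)e^{-i\xi\cdot z}dz$. Define $S$ and $S_1$ by

$$K=N+(k-2)S,\qquad H=N+(k-2)S_1 .$$

**Lemma 3.1.** *The following holds uniformly for $0<|k-2|\le\frac1{10}$ and $v\in\mathbb R^d$ with $|v|\le1$. The functions $S,S_1$ and their gradients are $O(e^{-2|z|})$. For real $|\xi|\ge1$,*

$$\hat S(\xi+iv)=-C_k|\xi|^{-d-k}\big(1+O(|\xi|^{-1/2})\big),$$

$$\hat S_1(\xi+iv)=-(d+k)C_k|\xi|^{-d-k-2}\big(1+O(|\xi|^{-1/2})\big).$$

*Here $C_k>0$, and $C_k\to C_*=2^{d/2}\Gamma(1+d/2)$ as $k\to2$.*

## 4. Discretizations That Beat the Continuum

*Proof of Theorem 2.2(i).* For $k>2$, the function $K$ is not positive definite (Schoenberg, 1938). Hence the radial function $\hat K$ takes a negative value. Apply the mean value theorem between such a point and the last zero before it. This gives $r>0$ with $\hat K(r)<0$ and $\hat K'(r)<0$.

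The Fourier transform of $(|z|^k-d)K=-\operatorname{div}(zK)$ is $\xi\cdot\nabla\hat K$. For $g=(1+\cos rx_1)\,dx$ we therefore have

$$V=\frac{r\hat K'(r)\cos rx_1}{1+\hat K(r)\cos rx_1},\qquad \overline V=\frac{r\hat K'(r)}{\hat K(r)}\left(1-\frac1{\sqrt{1-\hat K(r)^2}}\right)<0.\tag{6}$$

Replace $g$ by its Riemann sum on $\frac{2\pi}{rn}\mathbb Z^d$. Then $V$ converges uniformly as $n\to\infty$, so $\overline V<0$ for some $n$. The claim follows from (5) and Proposition 2.1. ∎

### 4.1 Examples of Discretization

**Lattices near the transition.** This example proves the lower bound in Theorem 2.3. Let $k=2+\delta$, and set

$$\Lambda=\log(1/\delta),\qquad \xi_0=\sqrt{2\Lambda},\qquad A=C_*\,\delta\,\xi_0^{-d-2}.$$

Then

$$\tfrac14\xi_0^2A^2=\tfrac18\,\Gamma(1+d/2)^2\,\delta^2\Lambda^{-d-1}.\tag{7}$$

Define $r$ by $e^{-r^2/2}=A/2$, so that $r\sim\xi_0$. Dilate a fixed lattice with $\tau_d$ shortest vectors to a lattice $\mathcal L$ of minimal length $r$. Let $g$ consist of equal atoms on $2\pi\mathcal L^*$, with mean density one. Then $K*g=\sum_{\xi\in\mathcal L}\hat K(\xi)e^{i\xi\cdot x}$, and likewise for $H$.

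By Lemma 3.1, the shortest vectors have $\hat K\sim-A/2$ and $\hat H\sim A/2$. The longer vectors have

$$|\hat K(\xi)|\le CA\,(r/|\xi|)^{d+2},\qquad |\hat H(\xi)|\le CA\Lambda^{-1}(r/|\xi|)^{d+4}.$$

Thus $G=1+O(A)$, and both gradients in (4) are $O(\xi_0A)$. Parseval's identity gives

$$\overline V=\sum_{\xi\in\mathcal L}|\xi|^2\hat H(\xi)\hat K(\xi)+O(\xi_0^2A^3)=-(\tau_d+o(1))\,\tfrac14\xi_0^2A^2 .$$

The lower bound follows from (5) and (7). For $d=2$, both $\mathcal L$ and its dual are hexagonal.

**Large exponents.** The gain is small near the transition, but it can become a substantial part of the cost.

**Proposition 4.1.** *As $k\to\infty$, $k\Delta_1(k)\to1-\log2$. The limit is attained by equally spaced points.*

On the line, for large $k$ and small $\zeta$, the best discretization is thus about $31\%$ cheaper than $\mu$ itself.

## 5. Analysis near the Quadratic Cost

### 5.1 On Arbitrary Configurations

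For $k=1$, a dilation of $K$ can be produced by adding independent noise, and Jensen's inequality proves $\Delta_d(1)=0$. This route is closed for $1<k<2$, where $K$ is not even infinitely divisible (see Dytso et al., 2018, for $d=1$). Linearization alone is also insufficient, since the weights of $g$ may vary without bound. We combine a pointwise estimate where $g$ is far from uniform with a Fourier estimate elsewhere.

From now on, $\delta=|k-2|>0$ is small in terms of $d$, and $\Lambda=\log(1/\delta)$. The measure $g$ is finitely supported. Constants $C$ depend only on $d$, and $X\lesssim Y$ means $X\le\Lambda^CY$.

To separate long displacements, let $\theta=\min\{1,\delta^3e^{\sqrt{1+|z|}}\}$ and put

$$a_0=\langle(1-\theta)z\rangle,\qquad T=\langle\theta(1+|z|^k)\rangle,\qquad D=|a_0|^2+T,\qquad \mathcal E=V+\operatorname{div}a_0 .$$

Since $|a_0|\le9\Lambda^2$, the integrals of $\mathcal E$ and $V$ over $Q_L$ differ by at most $C\Lambda^2L^{d-1}$. We may therefore replace $V$ by $\mathcal E$ in (2).

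**Lemma 5.1.** *Almost everywhere,*

$$\mathcal E\ge\tfrac14D-C\delta^2\Lambda^6,\qquad |\mathcal E-a\cdot b|\le CT(1+|b|),$$

$$|a-a_0|\le T,\qquad |b-a_0|\le T+C\delta\Lambda^3 .$$

*For $k=2$, the same holds with any small $\delta>0$.*

**Lemma 5.2.** *There is $\epsilon_0(d)>0$ with the following property. If $\epsilon=\int_{B(x,10)}|b|\le\epsilon_0$, then*

$$|b(x)|\le C\epsilon^{1/(2d+1)},\qquad \langle e^{2\sqrt{|z|}}\rangle(x)\le C,\qquad T(x)\le C\delta^3 .$$

The third estimate is the one that distinguishes the two sides of the transition.

**Lemma 5.3.** *Let $k=2-\delta$. There is $C_0(d)$ such that, whenever $\log w$ is Lipschitz with constant at most $\Lambda^{-C_0}$,*

$$\int_{\mathbb R^d}w\ \nabla(H*g)\cdot\nabla(K*g)\ \ge\ 0 .$$

By (4), we would like to take $w=G^{-2}$. Appendix C modifies this weight where $\phi$ is steep, and shows that those regions cost more than the error made by modifying it.

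For $k>2$, Appendix D shows that the leading gain comes only from frequencies near the sphere $|\xi|=\xi_0$. Positivity of $g$ then limits the spectral mass on each cap of that sphere, which produces $\bar\tau_d$.

### 5.2 Comparison with the Fully Regularized Objective

Let $\widehat W^k_{k,\zeta}$ be the objective with the entropy term included. Shannon's lower bound (see Linder and Zamir, 1994) states that, for every $\nu$,

$$\zeta^{-1}\widehat W^k_{k,\zeta}(\mu,\nu)\ge-\int\rho\log\rho-\log(Z_k\ell^d).$$

Appendix A shows that $\nu=\mu$ attains this bound up to $o(1)$. The fully regularized objective therefore has no gain for any $k$. The transition comes from leaving out the entropy term.

## 6. Conclusion

For every exponent above $2$, a discretization can beat the distribution it approximates by a constant factor. At $2$ and just below it, no discretization can. We found the order of the gain at the transition in all dimensions, and its constant in dimensions one and two.

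We expect the gain to vanish on all of $[1,2]$. There $\hat K$ is positive and decreasing, so no wave in (6) helps, but we have no proof for $1<k<k_d$. The constant in Theorem 2.3 for $d\ge3$ also remains open.

## Appendix A. Proof of Proposition 2.1

**The value at $\mu$.** Let $K_\ell=\ell^{-d}K(\cdot/\ell)$ and $\pi_0=\rho(x)K_\ell(x-y)$. For $\pi\in\Pi(\mu,\mu)$,

$$\zeta^{-1}\!\int|x-y|^kd\pi+\mathrm{KL}(\pi\|\mu\otimes\mu)=\mathrm{KL}(\pi\|\pi_0)-\int\rho\log\rho-\log(Z_k\ell^d).$$

We show that the minimum of $\mathrm{KL}(\pi\|\pi_0)$ tends to zero.

Both marginals of $\pi_1=\min\{\rho(x),\rho(y)\}K_\ell(x-y)$ equal $\rho-r$, where $0\le r\le\rho$. By continuity of translations in $L^1$, $\epsilon=\int r\to0$. Cover the support by $O(\ell^{-d})$ grid cubes $Q$ of side $\ell$, and put $r_Q=\int_Qr$. Let $\pi_2=r(x)r(y)/r_Q$ on each $Q\times Q$ with $r_Q>0$, and $\pi_2=0$ elsewhere.

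Then $\pi_1+\pi_2\in\Pi(\mu,\mu)$ and $\pi_1\le\pi_0$. On $Q\times Q$ we have $\pi_2/\pi_0=O(\ell^d/r_Q)$. By Jensen's inequality,

$$\mathrm{KL}(\pi_1+\pi_2\|\pi_0)\le\int(\pi_1+\pi_2)\log\Big(1+\frac{\pi_2}{\pi_0}\Big)\le\epsilon+\epsilon\log\big(1+O(1/\epsilon)\big)\to0 .$$

So the law $q$ of $(x-y)/\ell$ under $\gamma_\zeta(\mu,\mu)$ satisfies $\mathrm{KL}(q\|K)\to0$. For small $t$ of either sign,

$$t\int|z|^kdq\le\mathrm{KL}(q\|K)+\log\int e^{t|z|^k}K .$$

Letting $\zeta\to0$ and then $t\to0$ gives $\int|z|^kdq\to\int|z|^kK=d$. This is the first limit.

**The infimum.** For bounded, compactly supported $f\ge0$, let

$$J_\ell(f)=\inf_g\int f(x)\,\big(d+V(x/\ell)\big)\,dx .$$

Since $d+V\ge0$, this functional is monotone. It is also homogeneous, superadditive and translation invariant.

Hence $v(L)=J_1(1_{Q_L})$ satisfies $v(L)\ge\lfloor L/L'\rfloor^dv(L')$, and $L^{-d}v(L)$ converges to its supremum $v_*$. Riemann sums of Lebesgue measure on growing boxes make $V$ tend to zero locally uniformly, so $v_*\le d$. Define $\Delta_d(k)=(d-v_*)/k$. This is (2).

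If $f$ is Riemann integrable, approximation from below by step functions on cubes gives $\liminf J_\ell(f)\ge v_*\int f$. Choose a cube $Q$ and a constant $M$ with $\rho\le M1_Q$. Apply this bound to $\rho$ and to $M1_Q-\rho$. Since

$$J_\ell(\rho)+J_\ell(M1_Q-\rho)\le J_\ell(M1_Q)\to v_*M|Q|,$$

we get $J_\ell(\rho)\to v_*$. By (1), this is the second limit. ∎

## Appendix B. Proofs of the Lemmas

### B.1 Proof of Lemma 3.1

The functions $S$ and $S_1$ are averages of the $k$-derivatives of $K$ and $H$ over exponents between $2$ and $k$. This gives the stated decay.

Say that $f$ has *order $s$* if every $\partial^\alpha f$ is $O(|z|^{s-|\alpha|})$ for $|z|\le1$ and $O(e^{-|z|})$ for $|z|\ge1$. Cutting off smoothly at radius $1/|\xi|$ and integrating by parts outside shows that then $\hat f(\xi)=O(|\xi|^{-d-s})$.

Let $\vartheta$ be a smooth cutoff equal to one on the unit ball, and let $P=(|z|^k-|z|^2)/(k-2)$. The function $P$ is an average of $|z|^\kappa\log|z|$ with $\kappa\ge1.9$, so $\vartheta P$ has order $1.8$. Expanding $K$ and $H$ at the origin gives

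$$e^{v\cdot z}S=-\frac{\vartheta P}{kZ_k}+f+u,\qquad e^{v\cdot z}S_1=\frac{\vartheta|z|^2P}{k(k+2)Z_k}+f_1+u_1 .$$

Here $f$ and $f_1$ have orders $2.8$ and $4.8$, and $u,u_1$ are smooth with fixed compact support. All bounds are uniform in $k$ and $v$.

Removing $\vartheta$ changes the transforms on $|\xi|\ge1$ by rapidly decreasing terms. Away from the origin, polynomials have transform zero, and $|z|^s$ has transform

$$2^{s+d}\pi^{d/2}\,\frac{\Gamma((d+s)/2)}{\Gamma(-s/2)}\,|\xi|^{-d-s}$$

(Gelfand and Shilov, 1964). Taking $s=k$ and $s=k+2$ gives both expansions, with

$$C_k=\frac{2^{k+d}\pi^{d/2}\,\Gamma((d+k)/2)}{kZ_k\,(k-2)\,\Gamma(-k/2)} .$$

Finally, $(k-2)\Gamma(-k/2)\to2$ and $Z_k\to(2\pi)^{d/2}$. ∎

### B.2 Proof of Lemma 5.1

Write $r=|z|$ and regard $\theta$ as a function of $r$. By (3) and the definitions,

$$\mathcal E=\langle\theta(r^k-d)-r\theta'\rangle+a_0\cdot b,\qquad b=a_0+\langle(1-\theta)(\nabla c-z)\rangle+\langle\theta\nabla c\rangle .$$

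We have $0\le\theta'\le\theta$. Where $\theta<1$, we have $r\le9\Lambda^2$ and hence $|r^{k-1}-r|\le C\delta\Lambda^3$. Together with $a-a_0=\langle\theta z\rangle$, this gives the last three bounds. For the first,

$$\begin{aligned}\mathcal E&\overset{(a)}\ge|a_0|^2-\frac{|a_0|^k}k-C\delta\Lambda^3|a_0|+\Big\langle\theta\Big(\frac{r^k}k-d-r\Big)\Big\rangle\\&\overset{(b)}\ge\tfrac14|a_0|^2+\tfrac14T-C\delta^2\Lambda^6 .\end{aligned}$$

(a) This uses Young's inequality $|a_0|r^{k-1}\le\frac1k|a_0|^k+\frac{k-1}kr^k$.

(b) For $0\le s\le9\Lambda^2$ we have $s^k\le1.1s^2+\delta^3$, as one sees by treating $s\le\delta^2$ and $s>\delta^2$ separately. Also $r^k/k-d-r\ge(1+r^k)/4$ unless $r\le C$, and there $\theta\le C\delta^3$.

Only $|k-2|\le\delta$ was used, so the case $k=2$ is included. ∎

### B.3 Proof of Lemma 5.2

Take $x=0$. Multiply $g$ by a constant so that $\phi$ has mean zero on $B(0,10)$. By Poincaré's inequality, the set $E=\{u\in B(0,10):|\phi(u)|\le1\}$ misses at most $C\epsilon$ of that ball's volume. We claim that, for all $y$,

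$$\|K(\cdot-y)\|_{C^{1,1/2}(B(0,1))}+e^{2\sqrt{|y|}}K(y)\le C\int_EK(u-y)\,du .$$

This is clear for $|y|\le10$. For $|y|>10$, at least half of $B(5y/|y|,1)$ lies in $E$. Points of that ball are within $|y|-4$ of $y$, while points of $B(0,1)$ are at distance at least $|y|-1$. The corresponding values of $K$ differ by a factor of at least $\exp(3(|y|-4)^{k-1})$. This absorbs $e^{2\sqrt{|y|}}$ and the polynomial factors from differentiation.

Integrating against $g$ bounds $\|G\|_{C^{1,1/2}(B(0,1))}$ and $G(0)\langle e^{2\sqrt{|z|}}\rangle(0)$ by $C$. Every point of $B(0,1)$ is within $C\epsilon^{1/d}$ of $E\cap B(0,1)$. So $G\ge\frac14$ on $B(0,1)$ if $\epsilon_0$ is small. This proves the moment bound, which implies the bound on $T$.

It also bounds $b$ in $C^{1/2}(B(0,1))$. Thus $|b|\ge|b(0)|/2$ on a ball of radius $|b(0)|^2/C$, and $|b(0)|^{2d+1}\le C\epsilon$. ∎

### B.4 Proof of Lemma 5.3

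For real $\xi$ and $|v|\le1/\Lambda$, we have, up to constant factors,

$$|\hat K(\xi+iv)|\asymp e^{-|\xi|^2/2}+\delta(1+|\xi|)^{-d-k},\qquad |\hat H(\xi+iv)|\asymp e^{-|\xi|^2/2}+\delta(1+|\xi|)^{-d-k-2}.$$

To see this, apply Lemma 3.1 in three ranges.

- For $|\xi|\le C$, the Gaussian term dominates.
- For $C\le|\xi|\le\Lambda$, both terms have argument in $[-1,1]$, so they cannot cancel. This uses $k<2$.
- For $|\xi|\ge\Lambda$, the Gaussian term is negligible.

The same argument shows that both transforms are positive for $v=0$.

Let $M$ be the Fourier multiplier with symbol $\hat H/\hat K$. On $\mathbb R^d$ the symbol is at least $C^{-1}(1+|\xi|^2)^{-1}$, so

$$(u,Mu)\ge C^{-1}\|u\|^2_{W^{-1,2}}.\tag{8}$$

In the tube $|v|\le1/\Lambda$, the symbol is holomorphic and bounded by $C\Lambda^2(1+|\xi|^2)^{-1}$.

We now use the conjugation method of Combes and Thomas (1973). For $|\alpha|\le2$, shifting the contour gives $\|e^{v\cdot x}\partial^\alpha Me^{-v\cdot x}\|_{L^2\to L^2}\le C\Lambda^2$. For unit cubes $Q,Q'$, a suitable choice of $v$ then yields

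$$\|1_Q\,\partial^\alpha M\,1_{Q'}\|\le C\Lambda^2e^{-\operatorname{dist}(Q,Q')/\Lambda}.$$

Let $\psi$ be bounded and complex-valued, with Lipschitz constant at most $1/(2\Lambda)$. Schur's test gives $\|e^{-\psi}\partial^\alpha Me^\psi\|_{L^2\to L^2}\lesssim1$. We also have

$$e^\psi(u_0+\operatorname{div}u_1)=e^\psi(u_0-\nabla\psi\cdot u_1)+\operatorname{div}(e^\psi u_1).$$

With the product rule for $e^{-\psi}$, it follows that $\|e^{-\psi}Me^\psi\|_{W^{-1,2}\to W^{1,2}}\lesssim1$.

Next let $\psi$ be real and bounded, with Lipschitz constant at most $t=\Lambda^{-C_0}$. For real $u\in L^2$, consider the entire function

$$F(\lambda)=(u,e^{-\lambda\psi}Me^{\lambda\psi}u).$$

It satisfies $|F|\lesssim\|u\|^2_{W^{-1,2}}$ on $|\lambda|\le1/(2\Lambda t)$. The Schwarz lemma gives $|F(1)-F(0)|\lesssim t\|u\|^2_{W^{-1,2}}$. By (8), $F(1)\ge0$ if $C_0$ is large.

Take $u=e^{-\psi}\partial_j(K*g)$ and sum over $j$. This is the claim for $w=e^{-2\psi}$. For unbounded $\psi$, truncate it and use dominated convergence, since $\nabla K$ and $\nabla H$ decay faster than any exponential. ∎

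## Appendix C. Proof of Theorem 2.2(ii)

Let $Q=Q_L$, with $L$ a large integer. Terms written $O(L^{d-1})$ may depend on $d$ and $k$, but not on $g$. We bound the right side of (2) below by zero.

**The case $k=2$.** Lemma 5.1 gives $2\Delta_d(2)\le C\delta^2\Lambda^6$ for every small $\delta$.

**The case $k=1$.** Here $\hat K=(1+|\xi|^2)^{-(d+1)/2}$. Thus $\xi\cdot\nabla\hat K=(d+1)(\hat p-1)\hat K$, where $p$ is the even probability density with transform $(1+|\xi|^2)^{-1}$. Hence

$$\frac{V(x)}{d+1}=\int\big(e^{\phi(y)-\phi(x)}-1\big)p(x-y)\,dy\ge\int\big(\phi(y)-\phi(x)\big)p(x-y)\,dy .$$

Integrate over $x\in Q$. The part with $y\in Q$ vanishes by antisymmetry. The rest is $O(L^{d-1})$, because $\phi$ is $1$-Lipschitz and $p$ has a finite second moment.

**The case $k=2-\delta$.**

*Step 1: the bad set.* Let $s=\Lambda^{-C_0-1}$ and $\mathcal A=\{x\in Q:|b(x)|>s\}$. Let $\mathcal M$ be the centered maximal function of $|b|1_{\mathcal A}$. Define

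$$\mathcal B=\{\mathcal M>s\}\cup\{x:\operatorname{dist}(x,Q^c)\le10\},\qquad h=\operatorname{dist}(\cdot,\mathcal B).$$

Since $b$ is continuous, $\mathcal A\subset\mathcal B$. Let $n$ be the number of unit grid cubes of $Q$ that meet $\mathcal B$. Then

$$|Q\cap\{h\le r\}|\le C(1+r)^dn.\tag{9}$$

We claim that

$$n\lesssim\int_{Q\cap\{h\le10\}}D+L^{d-1}.\tag{10}$$

There are at most $CL^{d-1}$ cubes within distance $12$ of $\partial Q$. For the others we use the bound $|b|\le\sqrt D+D+C\delta\Lambda^3$ from Lemma 5.1.

Suppose a cube is within distance one of some $x\in\mathcal A$. Lemma 5.2 gives $\int_{B(x,10)}|b|\ge s^{2d+1}/C$, and therefore $\int_{B(x,10)}D\ge\Lambda^{-C}$. Choosing one such ball per cube gives a family with bounded overlap inside $Q\cap\{h\le10\}$.

Any remaining cube contains a point where an average of $|b|1_{\mathcal A}$, over a ball of radius at least one, exceeds $s$. So $\mathcal M\ge s/C$ on the whole cube. By the weak maximal inequality, there are at most $Cs^{-1}\int_{\mathcal A}|b|$ such cubes. On $\mathcal A$ we have $|b|\le CD/s$. This proves (10).

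*Step 2: removing the bad atoms.* Outside $\mathcal B$, the maximal function $\mathcal M_Q$ of $|\nabla\phi|1_Q$ is at most $2s$. So Lemma 5.2 applies at every $x\notin\mathcal B$. For $x,y\in Q$ we have the standard inequality

$$|\phi(x)-\phi(y)|\le C|x-y|\big(\mathcal M_Q(x)+\mathcal M_Q(y)\big).$$

Hence $\phi$ agrees outside $\mathcal B$ with a $Cs$-Lipschitz function $\psi$ on $\mathbb R^d$. This is the Lipschitz truncation of Acerbi and Fusco (1984).

Let $\tilde g$ be the restriction of $g$ to $\mathcal B^c$, and put

$$\tilde a=-e^{-\psi}\nabla(H*\tilde g),\qquad \tilde b=-e^{-\psi}\nabla(K*\tilde g).$$

We always have $g(B(y,1))\le CG(y)$. It follows that $\tilde g(B(y,\frac12))\le Ce^{\psi(y)}$ for every $y$. Together with the moment bound in Lemma 5.2, this gives

$$|\tilde a|+|\tilde b|\le Ce^{-\operatorname{dist}(\cdot,Q)}\ \text{ on }\mathbb R^d,\qquad |a-\tilde a|+|b-\tilde b|\le Ce^{-\sqrt h}\ \text{ on }\mathcal B^c.\tag{11}$$

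*Step 3: the good region.* Put $r_1=4\Lambda^2$ and $r_2=r_1+1+2\Lambda/s$. Define

$$\tilde\chi=\min\{1,e^{s(h-r_2)}\},\qquad \chi=\tilde\chi\,\min\{1,(h-r_1)_+\}.$$

Lemma 5.3 applies to $\tilde g$ and $w=\tilde\chi e^{-2\psi}$. It gives $\int\tilde\chi\,\tilde a\cdot\tilde b\ge0$.

Where $h\le r_1+1$ we have $\chi\le\tilde\chi\le\delta^2$, and elsewhere $\chi=\tilde\chi$. So by (11),

$$|\chi\,a\cdot b-\tilde\chi\,\tilde a\cdot\tilde b|\le C\min\{\delta^2,e^{-\sqrt h}\}\quad\text{on }Q .$$

Outside $Q$, the same difference has integral $O(L^{d-1})$. Using (9), we conclude that

$$\int\chi\,a\cdot b\ge-\Lambda^C\delta^2n-O(L^{d-1}).\tag{12}$$

*Step 4: summation.* We have

$$\begin{aligned}\int_Q\mathcal E&\overset{(a)}=\int\chi\,a\cdot b+\int\nabla\chi\cdot(a-a_0)+\int_Q(1-\chi)\mathcal E\\&\overset{(b)}\ge\frac14\int_{Q\cap\{h\le10\}}D-\Lambda^C\delta^2n-O(L^{d-1})\\&\overset{(c)}\ge-O(L^{d-1}).\end{aligned}$$

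(a) By (4), $\mathcal E=a\cdot b-\operatorname{div}(a-a_0)$, and $\chi$ is supported inside $Q$.

(b) The first integral is bounded by (12). The other two are supported in $Q\cap\{h\le r_2\}$, which has volume at most $\Lambda^Cn$. In the second, $|\nabla\chi|\le C$ and $|a-a_0|\le T\le C\delta^3$. In the third we use Lemma 5.1, noting that $\chi=0$ where $h\le10$.

(c) This follows from (10) once $\delta$ is small enough in terms of $d$.

By (2), $\Delta_d(k)=0$. ∎

## Appendix D. Proof of Theorem 2.3

The lower bound was proved in Sec. 4.1. We keep its notation $\delta,\Lambda,\xi_0,A$. All $o(\cdot)$ terms refer to $\delta\to0$ and are uniform in $g$.

Let $R=\Lambda^{d+8}$, $B_j=B(0,jR^2)$ and $\omega_p(x)=e^{-|x|^2/2p^2}$. Set

$$\chi=\omega_R/\|\omega_R\|_2,\qquad w=\chi^21_{B_1}+\frac{1_{B_3}}{R\,|B_3|}.$$

Then $\int w=1+o(1)$. We prove that, for every $g$,

$$\int w\,\mathcal E\ge-(\bar\tau_d+o(1))\,\tfrac14\xi_0^2A^2.\tag{13}$$

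This suffices. Integrate (13) over the translates of $w$ supported in $Q_L$, and use $\mathcal E\ge-C$ in the boundary layer. Then (2) and (7) give the upper bound of the theorem.

*Step 1: linearization.* We may assume $\int w\mathcal E<0$. Lemma 5.1 then gives $\int_{B_3}D\lesssim\delta^2$ and $\int_{B_3}|b|\lesssim\delta$. Thus Lemma 5.2 applies throughout $B_2$. Normalize $g$ so that $\phi$ has mean zero on $B_2$. The two lemmas and Poincaré's inequality give

$$\sup_{B_2}|G-1|\lesssim\delta^{1/(2d+1)},\qquad \int_{B_2}|G-1|\lesssim\delta,\qquad \int_{B_2}\big(|a|^2+|b|^2\big)\lesssim\delta^2 .$$

Let $\tilde g$ be the restriction of $g$ to $B_2$. It has mass at most $C$ on every unit ball. Put $\tilde a=-\nabla H*\tilde g$ and $\tilde b=-\nabla K*\tilde g$.

By the moment bound in Lemma 5.2, the functions $K*\tilde g,\tilde a,\tilde b$ differ from $G,Ga,Gb$ by $O(\delta^3)$ on $B_1$. There we also have $\mathcal E=a\cdot b+O(\delta^3)$. The second term of $w$ contributes at least $-C\delta^2\Lambda^6/R$, and $\int_{B_1^c}\chi^2\le\delta^3$. Since $\xi_0^2A^2\asymp\delta^2\Lambda^{-d-1}$, we obtain

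$$\int w\mathcal E\ge(\alpha,\alpha+\beta)-o(\xi_0^2A^2),\qquad \alpha=\chi\tilde a,\quad \beta=\chi(\tilde b-\tilde a).\tag{14}$$

*Step 2: a spectral gap.* Fix a small $\eta>0$. For a tempered distribution $u$, completing the square gives

$$\widehat{\omega_p\,(N*u)}(\xi)=q^{d/2}e^{-q|\xi|^2/2}\,\widehat{\omega_{p'}u}(q\xi),\qquad p'^2=p^2+1,\quad q=p^2/p'^2.\tag{15}$$

Take $u=\tilde g-dx$ and $R/2\le p'\le R^{3/2}$. Since $N*\tilde g=K*\tilde g+O(\delta)$, Step 1 and the Gaussian decay outside $B_1$ give $\|\omega_p(N*u)\|_1\lesssim\delta$. As $e^{\xi_0^2/2}=1/\delta$, it follows that for small $\delta$,

$$|\widehat{\omega_{p'}\tilde g}(\xi)-\hat\omega_{p'}(\xi)|\le\delta^\eta\qquad\text{for }|\xi|\le(1-\eta)\xi_0.\tag{16}$$

*Step 3: a Bessel inequality.* Let $\sigma(d\xi)=(2\pi)^{-d}|\widehat{\chi\tilde g}(\xi)|^2d\xi$. We claim that, uniformly over Borel sets $E$,

$$\sigma(E)\le1+o(1)\qquad\text{if }\operatorname{diam}E\le(1-\eta)\xi_0.\tag{17}$$

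Let $\|f\|_2=1$, with $\hat f$ vanishing outside $E$. Write $\omega=\omega_{R^{3/2}}$. Since $\tilde g$ is positive,

$$\Big|\int\bar f\chi\,d\tilde g\Big|^2\le\int|f|^2\omega\,d\tilde g\ \int\frac{\chi^2}\omega\,d\tilde g .$$

The transform of $|f|^2$ is bounded by one and vanishes for $|\xi|>(1-\eta)\xi_0$. By (16), the first factor is at most $1+C\xi_0^d\delta^\eta$. The function $\chi^2/\omega$ is a Gaussian of width about $R/\sqrt2$ and integral $1+o(1)$. By (16) at $\xi=0$, the second factor is $1+o(1)$. Taking the supremum over $f$ proves (17).

Let $\Sigma=\{(1-\eta)\xi_0\le|\xi|\le(1+\eta)\xi_0\}$. The part of $\Sigma$ within angle $\pi/6-2\eta$ of a given direction has diameter at most $(1-\eta)\xi_0$. Averaging (17) over directions gives

$$\sigma(\Sigma)\le\bar\tau_d+C\eta+o(1).\tag{18}$$

Covering by cubes of diameter $\xi_0/2$ gives

$$\int_{|\xi|\ge\xi_0}(\xi_0/|\xi|)^{2d+2}\,d\sigma\le C.\tag{19}$$

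*Step 4: splitting the frequencies.* For a kernel $U$ with $|U|\le Ce^{-|z|}$,

$$\|\chi(U*\tilde g)-U*(\chi\tilde g)\|_2\le C/R .$$

This follows from the bounded local mass of $\tilde g$ and the estimate $\|\sup_{|u|\le r}|\nabla\chi(\cdot+u)|\|_2\le C(1+r)^{d/2}/R$. So, up to $L^2$ errors of size $O(\delta/R)=o(\xi_0A)$,

$$\beta=\delta\,\nabla(S_1-S)*(\chi\tilde g),\qquad \alpha=-\chi\,(\nabla N*\tilde g)-\delta\,\nabla S_1*(\chi\tilde g).$$

Let $\mathsf P$ be the Fourier projection onto $|\xi|\le(1+\eta)\xi_0$. We apply Lemma 3.1 in three ranges.

- For $|\xi|\le(1-\eta)\xi_0$, the multiplier defining $\beta$ is $O(\delta\min\{1,|\xi|\})$. By (16), this part of $\beta$ has norm $O(\delta/R)$.
- On $\Sigma$, the modulus of that multiplier is at most $(1+C\eta+o(1))\xi_0A$.
- For $|\xi|>(1+\eta)\xi_0$, it is at most $C\xi_0A(\xi_0/|\xi|)^{d+1}$. The multiplier of $\delta\nabla S_1$ obeys the same bound with an extra factor $\xi_0^{-2}$. By (15) with $u=\nabla\tilde g$, the Gaussian term of $\alpha$ has norm at most $\delta^{1+\eta}$ in this range.

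Using (18) and (19), we get

$$\|\mathsf P\beta\|^2\le(\bar\tau_d+C\eta+o(1))\,\xi_0^2A^2,\qquad \|(1-\mathsf P)\beta\|\le C\xi_0A,\qquad \|(1-\mathsf P)\alpha\|=o(\xi_0A).$$

Completing the square in the range of $\mathsf P$ gives

$$(\alpha,\alpha+\beta)\ge-\tfrac14\|\mathsf P\beta\|^2-\|(1-\mathsf P)\alpha\|\,\|(1-\mathsf P)\beta\| .$$

Insert this in (14), and let $\delta\to0$ and then $\eta\to0$. This proves (13). ∎

## Appendix E. Proof of Proposition 4.1

Put $v_k=1-k\Delta_1(k)\in[0,1]$. We show that $v_k\to\log2$.

**Upper bound.** Let $g$ consist of equal atoms on $h\mathbb Z$, with $1<h<2$, and let $U=e^{-c}$. Then

$$1+\overline V=\frac1h\int\frac{|z|^kU(z)}{\sum_jU(z-hj)}\,dz .$$

As $k\to\infty$, the measure $|z|^kU\,dz=|z|\,|dU|$ concentrates at $\pm1$, where $U$ passes from one to zero. Near these points the denominator is $1+U(z)+o(1)$. Everywhere it is at least $1-o(1)$. Hence

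$$1+\overline V\to\frac2h\int_0^1\frac{du}{1+u}=\frac{2\log2}h .$$

By (5), letting $h\uparrow2$ gives $\limsup v_k\le\log2$.

**Lower bound.** Let $p_y(x)$ be the probability that $x$ is sent to an atom to the right of $y$. Its derivative in $x$ is minus the conditional covariance of that event with $c'(z)$. Therefore

$$p_y'\le\max\{p_y,1-p_y\}\,\langle|z|^{k-1}\rangle .$$

The function $\Psi(p)=\int_0^pdt/\max\{t,1-t\}$ is $2$-Lipschitz, and $\Psi(1)=2\log2$. For $s>1$, Markov's inequality gives

$$\int_{y-s}^{y+s}\langle|z|^{k-1}\rangle\,dx\ge\Psi(p_y(y+s))-\Psi(p_y(y-s))\ge2\log2-2s^{-k}\sum_\pm\langle|z|^k\rangle(y\pm s).$$

Integrate over $y\in[s,L-s]$ and apply Jensen's inequality on the left. Taking nearly optimal $g$ in (2) and letting $L\to\infty$ yields

$$2s\,v_k^{1-1/k}+4s^{-k}\ge2\log2 .$$

Let $k\to\infty$ and then $s\downarrow1$. ∎
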